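\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,palatino,enumitem}
\usepackage[margin=.9in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defA}{Definition -- Regular Demand}
\newtheorem*{defB}{Definition -- Pass-Through Index}
\newtheorem{rem}{Remark}
\newcommand{\Tpre}{T^{\mathrm{pre}}}
\newcommand{\Tpost}{T^{\mathrm{post}}}
\newcommand{\bW}{\overline{W}}

\begin{document}

\title{How Much Can a Conglomerate Merger Raise Negotiated Fees?\\ A Sharp Pass-Through Bound under One-Stop Shopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-stop shopping can allow suppliers of unrelated products to extract higher fees from a retailer by merging. I determine how large the increase can be when consumers differ only in their shopping costs, fixed fees are set by Nash-in-Nash bargaining, and the retailer resets its prices after an impasse. If all in-store demands are regular (for instance, log-concave), the proportional increase is at most the highest monopoly pass-through rate along the merging products' demand curves. This holds for every distribution of shopping costs and any number of other products. I find the sharp bound for each number of merging parties. With two parties, it is about 31\% when their demands are concave and 59\% when they are log-concave. Without regularity, I give an exact formula for the worst case in terms of the merging products' demands alone. The increase can be arbitrarily large if retail prices are frozen, or if tastes are correlated with shopping costs.
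\end{abstract}

\noindent Keywords: Conglomerate Mergers, One-Stop Shopping, Pass-Through, Bargaining.

\noindent \textit{JEL} classifications: D42, L13, L40.

\section{Introduction}

Suppose that a maker of razors merges with a maker of detergent, and that both sell through a supermarket. Shoppers treat the two goods as complements, since each makes a trip to the store more worthwhile. Ide (2024) shows that the merger can nevertheless raise the fees the suppliers negotiate. Either product may be enough to bring in the customers who buy everything else, so the threat of withdrawing both can be worth more than the two separate threats.

This paper asks how much more. The answer would seem to depend on the distribution of shopping costs and on the profit the store earns from its other products. At fixed retail prices it does, and the increase has no ceiling. Once the retailer can reset its prices, however, there is a ceiling that depends on neither. If consumers differ only in their shopping costs and demands satisfy a standard regularity condition, then
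\[
\frac{\text{post-merger fee}}{\text{sum of pre-merger fees}}\;\le\;1+\rho ,
\]
where $\rho$ bounds the monopoly pass-through rate of the merging products.

To see the idea, take a retailer that has lost the conglomerate's products. It need not lose their customers. It can cut its other prices, and giving shoppers a dollar of surplus in this way never costs it more than a dollar. The conglomerate can therefore charge for the profit and the consumer surplus that its own products generate, and for nothing else. Each supplier could already charge for the profit before the merger. What the merger adds is a claim on consumer surplus, and the ratio of consumer surplus to profit is governed by pass-through.

This reasoning leaves out the fact that prices and store traffic differ across disagreement outcomes. My main result accounts for both, for an arbitrary distribution of shopping costs, and gives the best possible bound for each number of merging parties. The bound rises to $1+\rho$ as that number grows. For two parties, the largest increase is about 31\% if their demands are concave and 59\% if they are log-concave.

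I then drop regularity. For arbitrary demands of the merging products, I compute the exact worst case over all third-party demands and all distributions of shopping costs. The merger raises fees in some store unless every merging product has unit demand. If the merging products are regular and $\rho\ge 1/2$, the bound $1+\rho$ holds whatever the demands for the other products.

For antitrust authorities, these results give a screen that uses information about the merging products only. They also indicate what a claim of larger harm would have to rest on. Two possibilities are that the retailer cannot adjust its prices, or that the merging products attract a distinct group of shoppers whom it cannot target otherwise. I show by example that either one removes the ceiling.

\subsection{Related Literature}

Horn and Wolinsky (1988), Inderst and Wey (2003), and O'Brien and Shaffer (2005) relate the effect of an upstream merger to whether the products are substitutes or complements. Baye, von Schlippenbach, and Wey (2018) show that one-stop shopping makes two suppliers complements for a retailer. Vistnes and Sarafidis (2013) and Dafny, Ho, and Lee (2019) explain how common customers can instead make hospitals in separate markets substitutes for an insurer.

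The closest paper is Ide (2024), which traces such reversals to spillovers on third-party products. It solves the one-stop-shopping model at fixed prices, and establishes reversals at optimal prices with a different demand system. Its Remark 1 writes down the one-stop-shopping demands that I use. That paper concerns the sign of the merger's effect, whereas I determine its largest possible size. To my knowledge, no such bound has been given before.

Several of my tools are borrowed. Bliss (1988) observed that a store competing for visits sets Ramsey prices, and Armstrong and Vickers (2001, 2018) developed the resulting trade-off between profit and consumer surplus. Rhodes, Watanabe, and Zhou (2021) summarise an intermediary's products by these two quantities. The link between curvature, pass-through, and the division of surplus is found in Anderson and Renault (2003) and Weyl and Fabinger (2013). The demands that attain my bound are the constant pass-through demands of Bulow and Pfleiderer (1983).

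\section{A Simple Model}

\subsection{The Setting}

\textit{Setup.---} A monopoly retailer can carry three products, each made at zero cost by a different supplier. A consumer who is in the store demands $(1-p_k)^+$ units of product $k=1,2$. She also buys one unit of product 3 if its price is at most $A\ge 1/2$. Product 3 stands for the rest of the store. Consumers see prices and visit if their surplus covers their shopping cost, which is uniform on $[0,\bar\xi]$ with $1/8\le\bar\xi\le 1/4$.

\vspace{3mm}
\noindent\textit{Payoffs.---} Let $\Pi(S)$ be the retailer's profit, before fees, from portfolio $S$. Fixed fees are set by Nash-in-Nash bargaining, with weight $\beta\in(0,1)$ on the retailer. A merged firm withholds all its products in an impasse. Suppliers 1 and 2 thus receive in total
\[
\Tpre=(1-\beta)[2\Pi(123)-\Pi(13)-\Pi(23)],\qquad \Tpost=(1-\beta)[\Pi(123)-\Pi(3)]
\]
before and after merging.

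\subsection{Repricing Limits the Effect of the Merger}

With the full portfolio, the retailer charges the monopoly prices $(1/2,1/2,A)$. Products 1 and 2 each yield a profit of $1/4$ and a consumer surplus of $1/8$, so everyone visits.

Suppose first that $\bar\xi=1/8$ and that these prices stay in place after an impasse. Losing one product costs the retailer $1/4$ and no customers. Losing both empties the store and costs it $A+1/2$. This is the ``holes in the network'' case discussed by Ide (2024).

Now let the retailer reprice, and write $y=\sqrt{2\bar\xi}$. It always chooses to keep every customer (Lemma \ref{lem:unit}). With one product missing, it cuts the price of the other to $1-y$. With both missing, it cuts the price of product 3 by $\bar\xi$. Hence
\begin{equation}\label{eq:simple}
\Pi(123)=A+\tfrac12,\qquad \Pi(13)=\Pi(23)=A+y(1-y),\qquad \Pi(3)=A-\tfrac12y^2 .
\end{equation}
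The first price cut is cheap because it expands sales. The second is a pure transfer. This difference is why the two products are still substitutes for the retailer.

\begin{prop}\label{prop:simple} In the simple model:
\begin{itemize}[leftmargin=*,noitemsep]
\item If retail prices are frozen and $\bar\xi=1/8$, then $\Tpost/\Tpre=1+2A$.
\item If the retailer reprices, then $\Tpost/\Tpre$ exceeds one and does not depend on $A$. Its largest value is $(3+\sqrt5)/4\approx1.309$, reached at $\bar\xi=(3-\sqrt5)/4$.
\end{itemize}
\end{prop}

\begin{proof}
The first part was shown above. By \eqref{eq:simple}, the ratio in the second part is $(1+y^2)/[2(1-2y+2y^2)]$. It exceeds one for $1/3<y<1$, and its derivative has the sign of $1-y-y^2$. It therefore peaks at $y=(\sqrt5-1)/2$.
\end{proof}

\subsection{Implications}

\textit{Timing in Merger Simulation.---} Applied bargaining models often hold retail prices fixed when computing disagreement payoffs (Draganska, Klapper, and Villas-Boas, 2010; Sheu and Taragin, 2021). With one-stop shopping, this choice can account for nearly all of the predicted harm. For $\bar\xi=1/8$ and $A=10$, fees rise by 2{,}000\% at frozen prices and by 25\% with repricing.

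\vspace{3mm}
\noindent\textit{Consumer Loss Ratios.---} Ide (2024) proposes measuring spillovers by the share of customers lost when products are delisted, and cautions that price responses make the measure approximate. The example shows how large the discrepancy can be. After repricing, no delisting of the merging products loses a single customer. Yet at $\bar\xi=(3-\sqrt5)/4$ the merger has the largest effect that two linear-demand products can have in any regular store, as I show next.

\section{The General Result}

\subsection{The Model}

\textit{Setup.---} There is a finite set $N$ of products, unrelated in consumption. Wholesale prices equal constant marginal costs, as they do when firms bargain over two-part tariffs (O'Brien and Shaffer, 2005). From now on $p_k\in\mathbb R$ denotes the retail \emph{margin} on product $k$, so pricing below cost is allowed.

A visitor's demand $q_k(p_k)$ is finite, nonnegative, nonincreasing, and left-continuous, with $0<\int_0^\infty q_k<\infty$. Profit, consumer surplus, and total surplus per visitor are
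\[
\pi_k(p_k)=p_kq_k(p_k),\qquad v_k(p_k)=\int_{p_k}^\infty q_k(s)\,ds,\qquad W_k=\pi_k+v_k .
\]
Let $\pi_k^o=\max\pi_k$ be the monopoly profit, $\bW_k=W_k(0)$ the first-best surplus, and $\bar p_k=\sup\{p:q_k(p)>0\}$. Product $k$ has \emph{unit demand} if $q_k$ is constant on $(0,\bar p_k]$ or, equivalently, if $\pi_k^o=\bW_k$. A set as a subscript denotes a sum over its products.

Consumers differ only in their shopping costs, which are nonnegative and have an arbitrary CDF $G$.\footnote{The demand $q_k$ may aggregate tastes that a consumer learns once inside the store. What matters is that all consumers expect the same surplus from a visit.}

\vspace{3mm}
\noindent\textit{Payoffs.---} The retailer sets prices after learning its portfolio $S$, and earns
\[
\Pi(S)=\max_{p}\ \pi_S(p)\,G\big(v_S(p)\big).
\]
There are $m\ge2$ merging parties. They own disjoint nonempty sets of products $M_1,\dots,M_m$, with union $M$. The third-party products are $K=N\setminus M$, and I write $S-i$ for $S\setminus M_i$. The parties' total fees are
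\[
\Tpre=(1-\beta)\sum_{i=1}^m[\Pi(N)-\Pi(N-i)],\qquad \Tpost=(1-\beta)[\Pi(N)-\Pi(K)].
\]

\begin{defA}
Product $k$ is regular if $\ln q_k$ is a concave function of $\ln p_k$ on $0<p_k<\bar p_k$. That is, the elasticity $\epsilon_k(p)=p\,|q_k'(p)|/q_k(p)$ is nondecreasing, where $q_k'$ is the right derivative.
\end{defA}

\begin{defB}
The pass-through index of a regular product is
\[
\rho_k=\sup_{0<p<\bar p_k}\frac{v_k(p)\,|q_k'(p)|}{q_k(p)^2}=\sup_{0<p<\bar p_k}\frac{\epsilon_k(p)\,v_k(p)}{\pi_k(p)} .
\]
\end{defB}

\begin{rem}
For smooth demand with $q'<0$, a single-product monopolist passes cost changes through at the rate $\kappa=1/(2-qq''/q'^2)$, and $(q^2/|q'|)'=-q/\kappa$. If $0<\kappa\le\rho$ along the demand curve, integration gives $q^2/|q'|\ge v/\rho$. So the index is at most the highest pass-through rate (see Weyl and Fabinger, 2013).
\end{rem}

\begin{rem}
A demand that is log-concave on $(0,\bar p_k)$ is regular, and bounding $\ln q_k$ by its tangent gives $\rho_k\le1$. If it is concave there, bounding $q_k$ by its tangent gives $\rho_k\le1/2$. Unit demand has $\rho_k=0$.
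\end{rem}

\subsection{Main Results}

For $\rho>0$, let $r_m$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:rm}
r\,[\rho+(1-\rho)r]^{\rho/(1-\rho)}=1-\frac1m ,
\end{equation}
where the left side is read as $re^{r-1}$ when $\rho=1$. Define
\[
\Gamma_m(\rho)=\frac{1}{m(1-r_m)} .
\]

\begin{prop}\label{prop:main}
Let $0<\rho<\infty$. Suppose that all products are regular and that $\rho_k\le\rho$ for every $k\in M$.
\begin{itemize}[leftmargin=*,noitemsep]
\item For every distribution of shopping costs, $\Tpost\le\Gamma_m(\rho)\,\Tpre$.
\item $\Gamma_m(\rho)$ exceeds one, increases strictly in $m$, and converges to $1+\rho$.
\item For every $m$ and $\rho$, the bound is attained, with positive fees, by $m$ identical single-product parties, one third-party product, and uniform shopping costs.
\end{itemize}
\end{prop}

\begin{proof} See Appendix A.2. \end{proof}

The largest possible fee increases in a regular store are as follows.
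\begin{center}
\begin{tabular}{lcccc}
\hline
Merging products' demands & $m=2$ & $m=3$ & $m=5$ & $m\to\infty$\\
\hline
Concave ($\rho=1/2$) & 30.9\% & 37.9\% & 43.0\% & 50\%\\
Log-concave ($\rho=1$) & 58.8\% & 73.5\% & 84.5\% & 100\%\\
\hline
\end{tabular}
\end{center}

The proof has two steps. The first fixes the surplus that the retailer must leave to consumers and compares its Ramsey problems across portfolios. The second shows that letting the retailer choose this surplus cannot break the bound. Regularity ensures that each supplier is worth more when the retailer must leave more surplus. It is then enough to evaluate all suppliers at the lowest surplus chosen in any of the $m$ impasses. This is why the shape of $G$ plays no role.

Without regularity, different impasses can send the retailer to unrelated pricing regimes. The worst case can still be computed. For $S\subseteq M$ and $z\ge0$, define
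\begin{equation}\label{eq:f}
f_S(z)=\max_p\big\{\pi_S(p)+\min\{v_S(p),z\}\big\},\qquad a_i=\min_{0\le z\le\bW_M}\Big[1-\frac{f_{M-i}(z)}{f_M(z)}\Big].
\end{equation}
Thus $f_S(z)$ is the value of $S$ to a retailer that counts the first $z$ dollars of consumer surplus as its own. The number $a_i$ is the smallest share of that value for which party $i$ is indispensable.

\begin{prop}\label{prop:exact}
Fix any demands for the merging products, regular or not. For all third-party demands and all distributions of shopping costs,
\[
\Tpost\le\frac{\Tpre}{a_1+\dots+a_m}.
\]
Equality holds, with positive fees, for some single third-party product and some $G$ with at most $m$ points in its support.
\end{prop}

\begin{proof} See Appendix A.3. \end{proof}

\begin{prop}\label{prop:cor}
Let third-party demands and the distribution of shopping costs be unrestricted.
\begin{itemize}[leftmargin=*,noitemsep]
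\item The merger strictly raises fees in some store if and only if at least one merging product does not have unit demand.
\item In every store, $\Tpost\le(\bW_M/\pi^o_M)\,\Tpre$.
\item If the merging products are regular with $\rho_k\le\rho$, and $\rho\ge1/2$, then $\Tpost\le(1+\rho)\,\Tpre$ in every store.
\end{itemize}
\end{prop}

\begin{proof} See Appendix A.4. \end{proof}

The ceilings of 50\% for concave demand and 100\% for log-concave demand therefore need no regularity of the other products. Some lower limit on $\rho$ is necessary in the last part, as Appendix B shows.

The first part identifies the source of the harm. In the simple model of Ide (2024), consumers have unit demands and retain a fixed surplus on each good. If they share the same valuations and the retailer sets prices, the merger in that model never raises fees. The reversal requires surplus that the retailer is unable to extract. For the same reason, it disappears if the retailer can charge for entry, as in Oi (1971). Its profit is then $\max_u(\bW_S-u)G(u)$, which is convex in $\bW_S$, so $\Tpost\le\Tpre$.

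\section{Conclusions}

When consumers differ only in their shopping costs and the retailer can reprice, a conglomerate's gain from merging is limited by the surplus its own products generate. With regular demands, the proportional gain is at most the pass-through index, and Proposition \ref{prop:main} gives its exact maximum.

These results concern fixed fees, so they measure a transfer from the retailer to its suppliers. I have not obtained a bound for linear wholesale prices, under which consumers would also be affected. Nor do the results cover consumers who expect different surpluses from a visit. Appendix B shows that no bound holds for such consumers in general. Which restrictions on their tastes restore one is an open question.

\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proofs}

\subsection{Preliminaries}

Since $q_k$ is nonincreasing, $W_k$ is maximised at $0$ and is nonincreasing on $[0,\infty)$. On that interval $\pi_k$ is upper semicontinuous and tends to zero at infinity, so it has a maximiser $p_k^o>0$. Moving any margin to the nearest point of $[0,p_k^o]$ weakly raises both $\pi_k$ and $W_k$. I call $\prod_k[0,p_k^o]$ \emph{the box}.

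For $S\subseteq N$, $u\in\mathbb R$, and $\theta\in[0,1]$, define
\begin{align*}
F_S(u)&=\max_p\big\{\pi_S(p)-(u-v_S(p))^+\big\}=\max_p\,\min\{\pi_S(p),\,W_S(p)-u\},\\
\Phi_S(\theta)&=\max_p\big\{W_S(p)-\theta v_S(p)\big\}=\max_p\big\{\theta\pi_S(p)+(1-\theta)W_S(p)\big\}.
\end{align*}
Both maxima are attained in the box, and I always take maximisers there. $F_S(u)$ is the profit per visitor of a retailer that must deliver surplus $u$ and can make up any shortfall in cash. Note that $f_S(z)=F_S(z)+z$ and $\Phi_S=\sum_{k\in S}\Phi_k$. Each $\Phi_k$ is positive, convex, nonincreasing, and Lipschitz.

\begin{lem}\label{lem:F}
\begin{enumerate}[label=(\alph*),noitemsep]
\item $F_S(u)$ is nonincreasing and $F_S(u)+u$ is nondecreasing.
\item For disjoint $S$ and $L$, $F_{S\cup L}(u)=\max_p\{\pi_S(p)+F_L(u-v_S(p))\}$.
\item $\Pi(S)=\max_{u\ge0}G(u)F_S(u)$.
\end{enumerate}
\end{lem}

\begin{proof}
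Part (a) follows from the second expression for $F_S$, and (b) from the first.

For (c), $F_S$ is continuous by (a), nonnegative on $[0,\bW_S]$, and negative beyond it. Since $G$ is upper semicontinuous, the maximum over $u$ is attained. Any $p$ earns at most $G(u)F_S(u)$ with $u=v_S(p)$.

Conversely, fix $u\ge 0$. If $F_S(u)\le0$, zero margins earn at least $G(u)F_S(u)$. Otherwise let $p$ attain $F_S(u)$. If $v_S(p)\ge u$, then $p$ earns at least $G(u)F_S(u)$. If not, then $v_S(p)<u<W_S(p)\le v_S(0)$, so $v_S(sp)=u$ for some $s\in(0,1)$. The margins $sp$ attract $G(u)$ visitors and yield $\pi_S(sp)=W_S(sp)-u\ge W_S(p)-u=F_S(u)$.
\end{proof}

\begin{lem}\label{lem:unit}
Let $K$ be one product with demand $\mathbf 1\{p\le A\}$, and let $G$ be uniform on $[0,\bar\xi]$ with $0<2\bar\xi\le A$. Then $\Pi(K\cup S)=A-\bar\xi+f_S(\bar\xi)$ for every $S\subseteq M$, and all consumers visit at the optimum.
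\end{lem}

\begin{proof}
At margin $A$, the profit and the total surplus of the third-party product both take their maximal value $A$. Hence $F\equiv F_{K\cup S}=A+F_S$, and $F(\bar\xi)=A-\bar\xi+f_S(\bar\xi)\ge\bar\xi$. For $u\ge\bar\xi$, we have $G(u)F(u)\le F(\bar\xi)$. For $0\le u<\bar\xi$, Lemma \ref{lem:F}(a) and $u<F(\bar\xi)$ give
$G(u)F(u)\le(u/\bar\xi)[F(\bar\xi)+\bar\xi-u]<F(\bar\xi)$.
\end{proof}

In the simple model, $f_\emptyset=0$ and $f_{\{1,2\}}(\bar\xi)=1/2+\bar\xi$. Also, $f_{\{1\}}(\bar\xi)=\max_q\min\{q(1-q)+\bar\xi,\;q-q^2/2\}$. The two terms cross at $q=y\in[1/2,1]$, the first decreases beyond $y$, and the second increases up to $y$. So $f_{\{1\}}(\bar\xi)=y-y^2/2$, which gives \eqref{eq:simple}.

\subsection{Proof of Proposition 2}

For $\theta\in[0,1]$, let
\[
b(\theta)=\theta+\rho(1-\theta),\qquad h(\theta)=\exp\int_\theta^1\frac{\rho}{b(s)}\,ds,\qquad X(\theta)=\frac{\theta}{h(\theta)} .
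\]
Then $h'=-\rho h/b$ and $h''=\rho h/b^2>0$, and $X(r)$ is the left side of \eqref{eq:rm}. Moreover,
\[
X'(r)=\frac{\rho+r}{b(r)h(r)}>0,\qquad \frac{X''(r)}{X'(r)}=\frac{\rho(2\rho+r)}{(\rho+r)\,b(r)}>0 .
\]
So $X$ is a strictly convex increasing bijection of $[0,1]$, with $X'(1)=1+\rho$. The number $\Gamma\equiv\Gamma_m(\rho)=[1-X(r_m)]/(1-r_m)$ is the slope of the chord of $X$ over $[r_m,1]$. Since $r_m$ increases strictly to one, the second part of the proposition follows. The other two parts use the following lemmas.

\begin{lem}\label{lem:dual}
If the products in $S$ are regular, then $F_S$ is concave and
\[
F_S(u)+u=\min_{\theta\in[0,1]}\{\Phi_S(\theta)+\theta u\}.
\]
\end{lem}

\begin{proof}
On $[0,p_k^o]$, both $v_k$ and $\pi_k$ are continuous, and $q_k\ge q_k(p_k^o)>0$. So $v_k$ is strictly decreasing there and can serve as the choice variable. In the interior, $\pi_k$ is a locally Lipschitz function of $v_k$, with $d\pi_k/dv_k=\epsilon_k-1$ almost everywhere. This slope is nonincreasing in $v_k$, so $\pi_k$ is concave in $v_k$.

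Now $F_S(u)+u$ is the maximum of $\pi_S+\min\{v_S,u\}$ over a compact convex set of vectors $(v_k)$. The objective is jointly concave in $(v_k)$ and $u$, so $F_S$ is concave. The objective also equals $\min_\theta\{\pi_S+(1-\theta)v_S+\theta u\}$. The expression in braces is continuous, concave in $(v_k)$, and affine in $\theta$, so the minimax theorem gives the formula.
\end{proof}

\begin{lem}\label{lem:growth}
If the products in $S$ are regular with $\rho_k\le\rho$, then $\Phi_S/h$ is nondecreasing, and $\Phi_S(r\theta)\le h(r)\Phi_S(\theta)$ for all $r,\theta\in[0,1]$.
\end{lem}

\begin{proof}
It suffices to treat one product. Let $p$ attain $\Phi_k(\theta)$, with $\theta>0$. I claim that $\theta v_k(p)\le\rho\pi_k(p)$. This is clear if $v_k(p)=0$, so assume $p<\bar p_k$. We have $p>0$, because raising the margin from $0$ to $t$ raises $W_k-\theta v_k$ by $\theta q_k(0+)t+o(t)$. The right derivative of $W_k-\theta v_k$ at $p$ is $q_k(p)[\theta-\epsilon_k(p)]$, and it must be nonpositive. Hence $\theta v_k\le\epsilon_kv_k\le\rho\pi_k$, as claimed.

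It follows that $\rho\Phi_k(\theta)=\rho\pi_k+\rho(1-\theta)v_k\ge b(\theta)v_k$. By the envelope theorem, $\Phi_k'(\theta)=-v_k(p)$ wherever $\Phi_k$ is differentiable. So $\Phi_k'/\Phi_k\ge-\rho/b=h'/h$ almost everywhere, and $\Phi_k/h$ is nondecreasing. Finally, for $\theta>0$,
\[
\ln\frac{\Phi_k(r\theta)}{\Phi_k(\theta)}\le\ln\frac{h(r\theta)}{h(\theta)}=\int_r^1\frac{\rho\,ds}{\rho/\theta+(1-\rho)s}\le\int_r^1\frac{\rho\,ds}{b(s)}=\ln h(r).
\]
The case $\theta=0$ follows from $h\ge1$.
\end{proof}

\begin{lem}\label{lem:fixed}
Under the hypotheses of Proposition \ref{prop:main}, for every $u$,
\[
F_N(u)-F_K(u)\le\Gamma\sum_{i=1}^m[F_N(u)-F_{N-i}(u)].
\]
\end{lem}

\begin{proof}
Let $\theta$ and $\eta$ attain the minimum in Lemma \ref{lem:dual} for $N$ and $K$, respectively. Define $s_i\in(0,1)$ by $X(s_i)=\Phi_{M-i}(\theta)/\Phi_M(\theta)$, and set $\theta_i=s_i\theta+(1-s_i)\eta$. Since $\theta_i\ge s_i\theta$, Lemma \ref{lem:growth} gives
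\[
\Phi_{M-i}(\theta_i)\le\Phi_{M-i}(s_i\theta)\le h(s_i)\Phi_{M-i}(\theta)=s_i\Phi_M(\theta).
\]
Using Lemma \ref{lem:dual} and the convexity of $\Phi_K$,
\begin{align*}
F_{N-i}(u)+u&\le\Phi_{M-i}(\theta_i)+\Phi_K(\theta_i)+\theta_iu\\
&\le s_i[\Phi_M(\theta)+\Phi_K(\theta)+\theta u]+(1-s_i)[\Phi_K(\eta)+\eta u]\\
&=s_iF_N(u)+(1-s_i)F_K(u)+u .
\end{align*}
That is, $F_N(u)-F_{N-i}(u)\ge(1-s_i)[F_N(u)-F_K(u)]$, where the last bracket is nonnegative.

The numbers $X(s_i)$ average to $1-1/m=X(r_m)$. Since $X$ is convex and increasing, the $s_i$ average to at most $r_m$. Hence $\sum_i(1-s_i)\ge m(1-r_m)=1/\Gamma$.
\end{proof}

\noindent\textit{The Bound for Arbitrary $G$.---} By Lemma \ref{lem:F}(b),
\[
F_N(u)-F_{N-i}(u)=\max_p\big\{\pi_{M_i}(p)+F_{N-i}(u-v_{M_i}(p))-F_{N-i}(u)\big\}.
\]
For each $p$ in the box, the term in braces is nonnegative and nondecreasing in $u$, because $F_{N-i}$ is nonincreasing and concave. So $d_i(u)\equiv G(u)[F_N(u)-F_{N-i}(u)]$ is nondecreasing.

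Let $u_i$ maximise $G\,F_{N-i}$, and label the parties so that $u_1$ is the smallest. Put $\delta=\Pi(N)-G(u_1)F_N(u_1)\ge0$. Then $\Pi(N)-\Pi(N-1)=\delta+d_1(u_1)$, while $\Pi(N)-\Pi(N-i)\ge d_i(u_i)\ge d_i(u_1)$ for $i>1$. Lemma \ref{lem:fixed} and $\Gamma>1$ now give
\begin{align*}
\Gamma\sum_i[\Pi(N)-\Pi(N-i)]&\ge\delta+G(u_1)[F_N(u_1)-F_K(u_1)]\\
&=\Pi(N)-G(u_1)F_K(u_1)\;\ge\;\Pi(N)-\Pi(K).
\end{align*}
This proves the first part of the proposition.

\vspace{3mm}
\noindent\textit{Attainment.---} Give each party one product, with demand constant for $p<0$ and proportional to
\begin{equation}\label{eq:cpt}
\big[(1-(1-\rho)p)^+\big]^{\rho/(1-\rho)}\qquad(\text{or } e^{-p}\text{ if }\rho=1)
\end{equation}
for $p\ge0$. Scale it so that $\pi_k^o=1$. Its elasticity $\rho p/[1-(1-\rho)p]$ is increasing, and $\epsilon_kv_k/\pi_k=\rho$ throughout $(0,\bar p_k)$. The maximiser of $W_k-\theta v_k$ is $p=\theta/b(\theta)$, where $\epsilon_k=\theta$. So $\theta v_k=\rho\pi_k$ there, and the proof of Lemma \ref{lem:growth} gives $\Phi_k'/\Phi_k=h'/h$. Since $\Phi_k(1)=1$, we get $\Phi_k=h$.

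Write $r=r_m$, so that $(m-1)h(r)=mr$, and set
\[
\bar\xi=-(m-1)h'(r)=\frac{m\rho r}{b(r)}\le m\rho=-mh'(1).
\]
By convexity, $mh(\theta)+\theta\bar\xi$ is minimised at $\theta=1$, and $(m-1)h(\theta)+\theta\bar\xi$ is minimised at $\theta=r$. Lemma \ref{lem:dual} gives $f_M(\bar\xi)=m+\bar\xi$ and $f_{M-i}(\bar\xi)=r(m+\bar\xi)$. In the store of Lemma \ref{lem:unit}, whose third-party product is regular, $\Tpost/\Tpre=1/[m(1-r)]=\Gamma$. \hfill$\square$

\subsection{Proof of Proposition 3}

Each $f_S$ is continuous, nonnegative, and nondecreasing on $[0,\infty)$. From \eqref{eq:f},
\begin{equation}\label{eq:fbounds}
f_{M-i}+\pi^o_{M_i}\le f_M\le\bW_M .
\end{equation}
So the minimum defining $a_i$ is attained, and $0<a_i\le1$.

\vspace{3mm}
\noindent\textit{The Bound.---} Fix $i$ and let $u$ maximise $G\,F_{N-i}$. By Lemma \ref{lem:F}(b), $F_{N-i}(u)=\pi_{M-i}(p)+F_K(u-z)$ for some $p$ in the box, where $z=v_{M-i}(p)\in[0,\bW_M]$. Three inequalities hold:
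\[
F_{N-i}(u)\le F_{M-i}(z)+F_K(u-z),\quad F_N(u)\ge F_M(z)+F_K(u-z),\quad F_K(u)\ge F_K(u-z)-z .
\]
The first holds because $\pi_{M-i}(p)\le F_{M-i}(z)$. For the other two, Lemma \ref{lem:F}(a) gives $F_K(u-v)\ge F_K(u-z)-(z-v)^+$ for every $v$. Inserting this in Lemma \ref{lem:F}(b) yields the second, and setting $v=0$ yields the third. By Lemma \ref{lem:F}(c),
\begin{align*}
\Pi(N)-\Pi(N-i)&\ge G(u)[f_M(z)-f_{M-i}(z)]\ge a_i\,G(u)f_M(z),\\
\Pi(N-i)-\Pi(K)&\le G(u)f_{M-i}(z)\le(1-a_i)\,G(u)f_M(z).
\end{align*}
Hence $(1-a_i)[\Pi(N)-\Pi(N-i)]\ge a_i[\Pi(N-i)-\Pi(K)]$, which rearranges to $\Pi(N)-\Pi(N-i)\ge a_i[\Pi(N)-\Pi(K)]$. Summing over $i$ gives the bound.

\vspace{3mm}
\noindent\textit{Attainment.---} For each party, take the largest minimiser in \eqref{eq:f}. List the distinct values as $z_1>\dots>z_J$, with $J\le m$. Then $f_M(z_1)>\dots>f_M(z_J)$. Indeed, if two of these were equal, the larger point would also be a minimiser for any party assigned the smaller one. Let $\tau=f_M(z_J)$ and $g_j=\tau/f_M(z_j)$, so that $0<g_1<\dots<g_J=1$.

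For large $A$, set
\[
R_l=A/g_l+z_l,\qquad Q_l=A^l,\qquad P_l=R_l/Q_l\qquad(l=1,\dots,J),
\]
so that $P_1>\dots>P_J>0$. Let $K$ be one product with demand zero above $P_1$ and $Q_l$ on $(P_{l+1},P_l]$, where $P_{J+1}=-\infty$. At margin $P_l$ its profit is $R_l$. Its consumer surplus $V_l$ satisfies $V_1=0$ and $V_{l+1}-V_l=R_l-R_{l+1}/A$. The points $u_j=V_j+z_j$ therefore increase in $j$ when $A$ is large. Let $G$ be supported on them, with $G(u_j)=g_j$.

Along each step of this demand, total surplus is constant and profit is highest at $P_l$. So only the margins $P_l$ matter in $F_{K\cup S}$, and Lemma \ref{lem:F} gives, for $S\subseteq M$,
\[
\Pi(K\cup S)=\max_{j,l}\ g_j\,[R_l+F_S(u_j-V_l)] .
\]
A term with $l=j$ equals $A+g_jf_S(z_j)\ge A$. For the others, use $F_S(t)\le\bW_M-t^+$. A term with $l>j$ is at most $(g_j/g_l)A+2\bW_M$. A term with $l<j$ has $u_j-V_l\ge V_{l+1}-V_l$, so it is at most $\bW_M+R_{l+1}/A$. Both bounds are below $A$ when $A$ is large. Thus
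\[
\Pi(K\cup S)=A+\tau\max_j\frac{f_S(z_j)}{f_M(z_j)} .
\]
In particular, $\Pi(K)=A$, $\Pi(N)=A+\tau$, and $\Pi(N-i)=A+(1-a_i)\tau$. The bound holds with equality. \hfill$\square$

\subsection{Proof of Proposition 4}

By Proposition \ref{prop:exact}, each part is a statement about $\sum_ia_i$.

\vspace{3mm}
\noindent\textit{First Part.---} If all merging products have unit demand, then $f_S\equiv\bW_S$ and $\sum_ia_i=1$.

For the converse, let $\zeta_k$ be the least value of $v_k$ on the nonempty compact set $\{p\in[0,p_k^o]:W_k(p)=\bW_k\}$. Since $f_S(z)=\max_p\min\{\pi_S+z,W_S\}$, we have $f_S(z)=\bW_S$ if and only if $z\ge\zeta_S$. Taking $z=\bW_M$ gives $a_j\le\bW_{M_j}/\bW_M$ for every $j$.

Suppose $k\in M_i$ does not have unit demand. Then $\zeta_k>0$, since $\zeta_k=0$ would imply $\pi_k^o=\bW_k$. At $z=\zeta_{M-i}<\zeta_M$, we have $f_{M-i}(z)=\bW_{M-i}$ and $f_M(z)<\bW_M$. So $a_i<\bW_{M_i}/\bW_M$, and $\sum_ja_j<1$.

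\vspace{3mm}
\noindent\textit{Second Part.---} By \eqref{eq:fbounds}, $a_i\ge\pi^o_{M_i}/\bW_M$.

\vspace{3mm}
\noindent\textit{Third Part.---} Write $\varphi_j=\Phi_{M_j}$. For $\theta>0$, let $-\sigma_j(\theta)$ be its left derivative and let $\omega_j(\theta)=\varphi_j(\theta)+\theta\sigma_j(\theta)$. Set $\omega_j(0)=\varphi_j(0)$. Let $\ell(\theta)=h(\theta)-\theta h'(\theta)=(\rho+\theta)h(\theta)/b(\theta)$. Lemma \ref{lem:growth} gives $b\,\sigma_j\le\rho\,\varphi_j$, and hence
\begin{equation}\label{eq:omega}
\frac{\omega_j}{\ell}\le\frac{\varphi_j}{h},\qquad \sigma_j(\theta)\le\frac{\rho\,\omega_j(\theta)}{\rho+\theta}.
\end{equation}
I claim that
\begin{equation}\label{eq:claim}
\frac{\omega_j(\eta)}{\ell(\eta)}\le(1+\rho)\,\frac{\varphi_j(\theta)}{\ell(\theta)}\qquad\text{for all }\theta,\eta\in[0,1].
\end{equation}

If $\eta\le\theta$, then \eqref{eq:omega} and Lemma \ref{lem:growth} bound the left side by $\varphi_j(\theta)/h(\theta)$. Since $\ell(\theta)/h(\theta)=1+\rho\theta/b(\theta)\le1+\rho$, the claim follows.

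If $\eta>\theta$, then the convexity of $\varphi_j$, inequality \eqref{eq:omega}, and the convexity of $h$ give, in turn,
\[
\varphi_j(\theta)\ge\omega_j(\eta)-\theta\sigma_j(\eta)\ge\frac{\omega_j(\eta)}{\ell(\eta)}\,[h(\eta)+(\theta-\eta)h'(\eta)]\ge\frac{\omega_j(\eta)}{\ell(\eta)}\,[1+\rho(1-\theta)].
\]
The last step compares the tangents to $h$ at $\eta$ and at $1$. It remains to show that $\ell(\theta)\le(1+\rho)[1+\rho(1-\theta)]$. The two sides agree at $\theta=1$, and $\ell'=-\rho\theta h/b^2$. So it suffices that $\theta h/b^2\le1+\rho$ on $[0,1]$. Because $\rho\ge1/2$, we have $(2-\rho)/b(s)\le3/(1+s)$, and therefore
\[
\frac{\theta h(\theta)}{b(\theta)^2}=\theta\exp\int_\theta^1\frac{2-\rho}{b(s)}\,ds\le\frac{8\theta}{(1+\theta)^3}\le\frac{32}{27}<1+\rho .
\]
This proves \eqref{eq:claim}.

Let $\mu_j=\sup_\eta\omega_j(\eta)/\ell(\eta)$, which is positive and finite. Fix $z\ge 0$, and let $\theta$ minimise $\Phi_M(\theta)+\theta z$. By Lemma \ref{lem:dual} and \eqref{eq:claim},
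\[
f_M(z)-f_{M-i}(z)\ge\varphi_i(\theta)\ge\frac{\mu_i\,\ell(\theta)}{1+\rho}.
\]
Optimality of $\theta$ implies that either $\theta=0$ or $z\le\sum_j\sigma_j(\theta)$. In both cases, $f_M(z)\le\sum_j\omega_j(\theta)\le\ell(\theta)\sum_j\mu_j$. Hence $a_i\ge\mu_i/[(1+\rho)\sum_j\mu_j]$, and $\sum_ia_i\ge1/(1+\rho)$. \hfill$\square$

\section{Two Examples Illustrating the Role of the Assumptions}

\textit{Irregular Third-Party Demand and Low Pass-Through.---} Let two single-product suppliers merge. Product 1 has demand \eqref{eq:cpt} with $\rho<1$, scaled so that $\pi_1^o=1$ and $\bW_1=H\equiv\rho^{-\rho/(1-\rho)}$. Product 2 has unit demand with $\pi_2^o=1$. Then $f_{\{2\}}\equiv1$ and $f_M=1+f_{\{1\}}$, where $f_{\{1\}}$ rises from $1$ to $H$. So $a_1=1/2$ and $a_2=1/(1+H)$.

By Proposition \ref{prop:exact}, some store has $\Tpost/\Tpre=1+(H-1)/(H+3)$. As $\rho\to0$, we have $H\to1$ and $H-1\ge\rho\ln(1/\rho)$. The ratio therefore exceeds $1+\rho$ when $\rho$ is small.

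\vspace{3mm}
\noindent\textit{Tastes Correlated with Shopping Costs.---} There are three products with unit demands and zero costs. Fix $s\in(0,1)$ and let $A=1/s$. A share $1-s$ of consumers has no shopping cost and wants only product 3, which it values at $A$. The remaining share $s$ has a shopping cost of $1$ and values the three products at $1$, $1$, and $A$.

With product 3 alone, the retailer either charges $A$ and serves the first group, or charges $A-1$ and serves everyone. Both choices give $\Pi(3)=A-1$. If it also carries one of the other products, it gives that product away and charges $A$ for product 3. If it carries both, it gives one away and charges $1$ for the other. In each of these cases it captures the entire surplus net of shopping costs, so $\Pi(13)=\Pi(23)=A$ and $\Pi(123)=A+s$.

A merger of suppliers 1 and 2 then gives $\Tpost/\Tpre=(1+s)/(2s)$, which is unbounded as $s\to0$. Without their products, the retailer can give a dollar to the second group only by giving a dollar to everyone.

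\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, S. P., and R. Renault (2003): ``Efficiency and Surplus Bounds in Cournot Competition,'' \textit{Journal of Economic Theory}, 113, 253--264.
\item Armstrong, M., and J. Vickers (2001): ``Competitive Price Discrimination,'' \textit{RAND Journal of Economics}, 32, 579--605.
\item Armstrong, M., and J. Vickers (2018): ``Multiproduct Pricing Made Simple,'' \textit{Journal of Political Economy}, 126, 1444--1471.
\item Baye, I., V. von Schlippenbach, and C. Wey (2018): ``One-Stop Shopping Behavior, Buyer Power and Upstream Merger Incentives,'' \textit{Journal of Industrial Economics}, 66, 66--94.
\item Bliss, C. (1988): ``A Theory of Retail Pricing,'' \textit{Journal of Industrial Economics}, 36, 375--391.
\item Bulow, J. I., and P. Pfleiderer (1983): ``A Note on the Effect of Cost Changes on Prices,'' \textit{Journal of Political Economy}, 91, 182--185.
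\item Dafny, L., K. Ho, and R. S. Lee (2019): ``The Price Effects of Cross-Market Mergers: Theory and Evidence from the Hospital Industry,'' \textit{RAND Journal of Economics}, 50, 286--325.
\item Draganska, M., D. Klapper, and S. B. Villas-Boas (2010): ``A Larger Slice or a Larger Pie? An Empirical Investigation of Bargaining Power in the Distribution Channel,'' \textit{Marketing Science}, 29, 57--74.
\item Horn, H., and A. Wolinsky (1988): ``Bilateral Monopolies and Incentives for Merger,'' \textit{RAND Journal of Economics}, 19, 408--419.
\item Ide, E. (2024): ``Revisiting the Impact of Upstream Mergers with Downstream Complements and Substitutes,'' arXiv:2402.12575.
\item Inderst, R., and C. Wey (2003): ``Bargaining, Mergers, and Technology Choice in Bilaterally Oligopolistic Industries,'' \textit{RAND Journal of Economics}, 34, 1--19.
\item O'Brien, D. P., and G. Shaffer (2005): ``Bargaining, Bundling, and Clout: The Portfolio Effects of Horizontal Mergers,'' \textit{RAND Journal of Economics}, 36, 573--595.
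\item Oi, W. Y. (1971): ``A Disneyland Dilemma: Two-Part Tariffs for a Mickey Mouse Monopoly,'' \textit{Quarterly Journal of Economics}, 85, 77--96.
\item Rhodes, A., M. Watanabe, and J. Zhou (2021): ``Multiproduct Intermediaries,'' \textit{Journal of Political Economy}, 129, 421--464.
\item Sheu, G., and C. Taragin (2021): ``Simulating Mergers in a Vertical Supply Chain with Bargaining,'' \textit{RAND Journal of Economics}, 52, 596--632.
\item Vistnes, G. S., and Y. Sarafidis (2013): ``Cross-Market Hospital Mergers: A Holistic Approach,'' \textit{Antitrust Law Journal}, 79, 253--293.
\item Weyl, E. G., and M. Fabinger (2013): ``Pass-Through as an Economic Tool: Principles of Incidence under Imperfect Competition,'' \textit{Journal of Political Economy}, 121, 528--583.
\end{list}

\end{document}
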